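# A Dimension-Free Lower Bound on the Tilt of Fixed-Variance Latent Diffusion Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** End-to-end training of a latent diffusion model maximizes a *tilted* likelihood, which penalizes the mismatch between the forward and reverse processes. We ask how far this penalty can be reduced for a $K$-step prior whose reverse variances equal the forward ones. We prove that the variational gap on any latent distribution $q$ is at least $c/K$ times the squared Hellinger distance from $q$ to the nearest Gaussian with identity covariance. The constant $c>0$ does not depend on $q$, the dimension, the noise schedule or the network, and the order $1/K$ is attained. We then fix a dataset that is not best fitted by a single Gaussian component, and consider $L$-Lipschitz Gaussian decoders with fixed noise and large $L$. The optimal tilted log-likelihood falls short of the optimal log-likelihood by $\Theta(1/(KL))$, uniformly in the latent dimension.

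## 1 INTRODUCTION

Latent diffusion models (LDMs) pair a decoder with a diffusion prior on a latent space (Vahdat et al., 2021; Wehenkel and Louppe, 2021; Rombach et al., 2022). Their likelihood is intractable, so end-to-end training optimizes a variational bound.

Wang et al. (2026) recently introduced a particle algorithm for this task that needs no encoder. With no restriction on the approximate posteriors, the bound becomes a *tilted* log-likelihood $\tilde\ell$. It differs from the log-likelihood $\ell$ through a penalty $\mathcal R$ that compares the forward and reverse processes. Under strong log-concavity and smoothness, their Theorems 3.1 and 3.2 show that the algorithm approaches the maximizer of $\tilde\ell$. The step from $\tilde\ell$ to $\ell$ is left open. They note that the two agree when $\mathcal R$ vanishes, and they expect an expressive, well-chosen reverse process to come close to this.

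Here we determine how close it can come when the reverse variances equal the forward ones. We allow every noise schedule, every latent dimension and all measurable denoisers. Our lower bounds concern the objective itself, so they hold for any number of particles and any training time.

**Contributions.**

- **(C1)** We show that the variational gap of such a $K$-step prior on *any* distribution is at least $c/K$ times that distribution's squared Hellinger distance from the identity-covariance Gaussians, with $c$ universal (Theorem 3.1). The order $1/K$ is attained, and the Hellinger distance cannot be replaced by the Kullback–Leibler divergence (Proposition 3.2).
- **(C2)** For any decoder, replacing the diffusion prior by a Gaussian gives a model whose squared Hellinger error is at most $O(K)$ times the LDM's population gap (Corollary 3.3).
- **(C3)** For a fixed dataset satisfying A1 below and $L$-Lipschitz Gaussian decoders with $L$ large, we prove that $\sup\ell-\sup\tilde\ell=\Theta(1/(KL))$ (Theorem 3.4). The prior of any near-optimal model is within squared Hellinger distance $O(1/L)$ of a Gaussian, however large $K$ is (Corollary 3.5).

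**Paper structure.** Section 2 sets up the model and Section 3 states the results. Section 4 compares them with earlier work, and Section 5 discusses their limits. Complete proofs are in the appendices.

**Notation.** The latent space is $\mathbb R^d$ and $\gamma=\mathcal N(0,I)$. We write $|\cdot|$ and $\|\cdot\|_F$ for the Euclidean and Frobenius norms. The Hellinger metric $\mathsf H$ is defined by $\mathsf H^2(\mu,\nu)=1-\int\sqrt{d\mu\,d\nu}$, so that $\mathsf H^2\le \mathrm{TV}$ and $2\mathsf H^2\le D_{\rm KL}$. We measure non-Gaussianity by
$$\eta(q):=\min_{b\in\mathbb R^d}\mathsf H^2\big(q,\mathcal N(b,I)\big).$$
The minimum is attained because $1-\mathsf H^2$ is continuous in $b$ and vanishes at infinity.

## 2 PRELIMINARIES

Fix $K\ge1$ and a schedule $\beta_1,\dots,\beta_K\in(0,1)$. The model is $p_{\theta,\phi}(x,z_{0:K})=p_\phi(x|z_0)p_\theta(z_{0:K})$. Its prior and forward process are those of a denoising diffusion probabilistic model (DDPM; Ho et al., 2020):
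$$p_\theta(z_{0:K})=\gamma(z_K)\prod_{k=1}^K\mathcal N\big(z_{k-1};\mu_{\theta,k}(z_k),\beta_kI\big),\qquad q(z_k|z_{k-1})=\mathcal N\big(z_k;\sqrt{1-\beta_k}\,z_{k-1},\beta_kI\big).\tag{1}$$
The means $\mu_{\theta,k}$ may be any measurable maps. We write $p_\theta$ for the law of $z_0$.

### 2.1 The Tilted Free Energy

The tilt is $\mathcal R(\theta,z_0)=D_{\rm KL}\big(q(z_{1:K}|z_0)\,\|\,p_\theta(z_{1:K}|z_0)\big)$. Given data $x^1,\dots,x^M$, Wang et al. (2026) minimize
$$\tilde F(\theta,\phi,q^{1:M})=\frac1M\sum_{m=1}^M\mathbb E_{q^m}\Big[\log\frac{q^m(z_0)}{p_\phi(x^m|z_0)p_\theta(z_0)}+\mathcal R(\theta,z_0)\Big].$$
Its infimum over $q^{1:M}$ is $-\tilde\ell(\theta,\phi)$, where
$$\tilde\ell(\theta,\phi)=\frac1M\sum_{m=1}^M\log\int p_\phi(x^m|z_0)\,p_\theta(z_0)\,e^{-\mathcal R(\theta,z_0)}dz_0 .$$
Deleting $\mathcal R$ gives $\ell(\theta,\phi)$.

The *variational gap* of the prior on a distribution $q$ is
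$$\mathcal T(q,\theta):=D_{\rm KL}\big(q(z_0)q(z_{1:K}|z_0)\,\|\,p_\theta(z_{0:K})\big)=D_{\rm KL}(q\|p_\theta)+\mathbb E_q[\mathcal R(\theta,z_0)].$$
Let $\bar q=M^{-1}\sum_mq^m$. As in Hoffman and Johnson (2016), the free energy splits as
$$\tilde F=\mathcal V+\mathcal T(\bar q,\theta),\qquad \mathcal V:=\frac1M\sum_{m=1}^M\mathbb E_{q^m}\Big[\log\frac{(dq^m/d\bar q)(z_0)}{p_\phi(x^m|z_0)}\Big].\tag{2}$$
Thus the prior enters only through $\mathcal T$.

**Remark 2.1.** The variances in (1) follow Appendix A.1 of Wang et al. (2026), which also mentions unit variance for the step $k=1$. For that variant and $\beta_1\le1/4$, our lower bounds hold trivially. Indeed, $z_1/\sqrt{1-\beta_1}$ estimates $z_0$ with mean squared error at most $d/3$, so this step alone contributes at least $\frac d2(\log3-\frac23)>d/5$ to $\mathcal T$.

## 3 THE PRICE OF THE TILT

### 3.1 A lower bound for every latent distribution

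**Theorem 3.1.** *There is a universal constant $C_0\ge1$ such that, for all $d,K\ge1$, every prior of the form (1) and every probability distribution $q$ on $\mathbb R^d$,*
$$\mathcal T(q,\theta)\ \ge\ \frac{\eta(q)}{C_0K}.$$

Taking $q=p_\theta$ gives $\mathbb E_{p_\theta}[\mathcal R]\ge\eta(p_\theta)/(C_0K)$. So a prior whose mean tilt is $o(1/K)$ is asymptotically Gaussian, even if the dimension and the network grow with $K$.

For optimal means, $\mathcal T$ is the error of a Riemann sum for a monotone function (Appendix A.2). This alone gives no lower bound, because a well-placed grid integrates a step function exactly. The concern is real: in high dimension, denoising errors can jump almost discontinuously (Merhav et al., 2010). The theorem shows that no choice of distribution and grid exploits this to beat the order $\eta(q)/K$.

*Proof (Sketch).* Suppose first that $K\mathcal T$ is below a small constant. A nearly Gaussian reverse step forces the noised log-density, relative to $\gamma$, to have a small Hessian. By the Prékopa–Leindler inequality, such a step also reveals little about any bounded function of $z_0$. The second fact yields an approximate Poincaré inequality, and with the first it shows that a noised copy of $q$ is within a constant distance of a Gaussian. No constant depends on $d$, so we may apply this to $q^{\otimes n}$ with $n\asymp1/(K\mathcal T)$. This turns the constant bound into a linear one. Finally, we join the resulting estimates across overlapping noise scales. See Appendix B.1. ∎

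The next result shows that the form of the bound cannot be improved.

**Proposition 3.2.** *Let $q_\epsilon=\mathcal N(0,\mathrm{diag}(1+\epsilon,1,\dots,1))$.*

1. *For $0<\epsilon\le1$ and every $K$, some prior (1) has $\mathcal T(q_\epsilon,\theta)\le18\,\eta(q_\epsilon)/(K+1)$.*
2. *For $\epsilon>1$ and $K=1$, some prior (1) has $\mathcal T(q_\epsilon,\theta)\le\sqrt\epsilon$, whereas $\min_bD_{\rm KL}(q_\epsilon\|\mathcal N(b,I))\sim\epsilon/2$ as $\epsilon\to\infty$.*

The proof is in Appendix B.2.

### 3.2 Arbitrary decoders

Let $p_{\rm data}$ be any distribution, and let $q(z_0|x)$ and $p_\phi(x|z_0)$ be any Markov kernels. The *population gap* is
$$\mathcal G:=D_{\rm KL}\big(p_{\rm data}(x)\,q(z_0|x)\,q(z_{1:K}|z_0)\,\big\|\,p_{\theta,\phi}(x,z_{0:K})\big).$$
When $p_{\rm data}$ has finite differential entropy, $\mathcal G$ is the population version of $\tilde F$ minus that entropy.

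**Corollary 3.3.** *For every prior (1), there is $b\in\mathbb R^d$ such that*
$$\mathsf H^2\Big(p_{\rm data},\ \int p_\phi(\cdot|z)\,\mathcal N(dz;b,I)\Big)\le2C_0K\,\mathcal G .$$

*Proof.* Let $\bar q$ be the law of $z_0$ under $p_{\rm data}(x)q(z_0|x)$, and let $p'=\int p_\phi(\cdot|z)\bar q(dz)$. The chain rule and data processing give $\mathcal G\ge\mathcal T(\bar q,\theta)+2\mathsf H^2(p_{\rm data},p')$. By Theorem 3.1 and data processing, $p'$ is within squared Hellinger distance $C_0K\mathcal T(\bar q,\theta)$ of the decoded Gaussian for some $b$. The triangle inequality finishes the proof. ∎

The decoder is the same on both sides. Hence any squared Hellinger lower bound for Gaussian-prior models, over a decoder class closed under latent translations, transfers to the LDM objective at the cost of a factor $2C_0K$.

### 3.3 Lipschitz decoders: a product law

We return to a fixed dataset and the decoder $p_\phi(x|z_0)=\mathcal N(x;g_\phi(z_0),\sigma^2I)$, with $\sigma$ fixed. Put
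$$\kappa_m(y)=\mathcal N(x^m;y,\sigma^2I),\qquad \mathcal L(\pi)=\frac1M\sum_{m=1}^M\log\int\kappa_m\,d\pi,\qquad \ell_\star=\max_\pi\mathcal L(\pi),$$
where $\pi$ ranges over distributions on the data space.

**A1 (Nontrivial data).** *No point mass maximizes $\mathcal L$.*

This holds, for example, if the empirical covariance has an eigenvalue above $\sigma^2$. A Gaussian $\pi$ along the corresponding eigenvector then beats every point mass.

**Theorem 3.4.** *Suppose A1 holds. There are $c,C,L_0>0$, depending only on the dataset and $\sigma$, such that for all $K,d\ge1$ and $L\ge L_0$,*
$$\sup\ell=\ell_\star\qquad\text{and}\qquad\frac{c}{KL}\ \le\ \ell_\star-\sup\tilde\ell\ \le\ \frac{C}{KL}.$$
*Both suprema are over all $K$-step priors (1) on $\mathbb R^d$, including their schedules, and all $L$-Lipschitz maps $g_\phi$.*

One diffusion step therefore suffices for the true likelihood, and the whole shortfall is due to the tilt. Up to constants, diffusion steps and decoder slope are interchangeable. Additional latent dimensions do not change the order.

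*Proof (Sketch).* A near-optimal $\bar q$ puts almost all its mass on regions that decode to distinct atoms of an optimal $\pi$. These regions are $\Omega(1/L)$ apart, so every identity-covariance Gaussian that charges them puts mass $\Omega(1/L)$ between them. Theorem 3.1 then gives the lower bound. For the upper bound, we cut slits of width $\asymp1/L$ out of a Gaussian and concentrate the schedule at that scale. See Appendix B.3. ∎

**Corollary 3.5.** *In this setting, if $\tilde F(\theta,\phi,q^{1:M})+\ell_\star\le B/(KL)$, then $\eta(\bar q)$ and $\eta(p_\theta)$ are at most $3C_0B/L$.*

*Proof.* Jensen's inequality gives $\mathcal V\ge-\ell_\star$, so $\mathcal T(\bar q,\theta)\le B/(KL)$ by (2). Apply Theorem 3.1 and $\eta(p_\theta)\le2\eta(\bar q)+D_{\rm KL}(\bar q\|p_\theta)$. ∎

By Theorem 3.4, the choice $B=2C$ covers every configuration whose shortfall is at most twice the optimal one.

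## 4 RELATED WORK

**Particle Algorithms.** Kuntz et al. (2023), Caprio et al. (2025) and Wang et al. (2026) bound the distance from a gradient flow, or from its particle approximation, to the optimum of a free energy. We bound the optimal value of the tilted free energy.

**Discretization of Diffusion Models.** The Riemann-sum form of the diffusion loss appears in Kingma et al. (2021), and Reeves and Pfister (2025) give an exact formula for the path divergence. Benton et al. (2024), Aghapour and Bayraktar (2026) and Wainwright (2026) prove upper bounds on such divergences. Koike (2026) analyzes DDPMs through the Föllmer process, as we do. On the lower-bound side, Chen et al. (2023) treat a Gaussian target. Sun et al. (2026) give an asymptotic bound for fine grids in terms of the Gaussian with the same covariance. Theorem 3.1 holds for every $K$ and every grid, and it detects non-Gaussian shape even when the covariance is the identity. We know of no earlier bound of this kind.

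**Lipschitz Generators.** Salmona et al. (2022) use Gaussian isoperimetry to bound the error of Lipschitz push-forward models on multimodal targets, and we borrow this idea in Theorem 3.4. Applied to a diffusion model, their bound involves the Lipschitz constant of the whole sampler, which is unbounded in our setting. Theorem 3.1 removes that dependence for the variational objective. Leng et al. (2025) suggested that end-to-end training simplifies the latent distribution. Corollary 3.5 proves one form of this at the optimum of the unweighted objective.

**Gaussian Stability.** Eldan et al. (2020) use the Föllmer process to show that measures with small log-Sobolev deficit are close to Gaussian *mixtures*. We need a single Gaussian, and Lemma B.2 is what excludes mixtures. It is a discrete analogue of the conservation of variance in Chen and Eldan (2022), proved with the Prékopa–Leindler approach to concentration (Maurey, 1991). Lemma B.5 is a truncated version of the Hellinger chain rule of Jayram (2009). The tensor power trick is folklore.

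## 5 DISCUSSION

For priors of the form (1), expressive networks cannot remove the tilt. The objective contains a penalty of strength at least $c/K$ on the non-Gaussianity of the latent distribution. With Lipschitz decoders, this penalty determines the optimal value up to constants.

The results have four limits.

- Our proof gives a very large $C_0$, of order $10^{30}$. The theorems describe rates and do not give useful numbers at practical $K$.
- The reverse variances are fixed as in (1). Matching conditional covariances can give gaps of order $K^{-2}$ (Reeves and Pfister, 2025).
- We study the unweighted objective analyzed by Wang et al. (2026). Their experiments use a reweighted and annealed version.
- Theorem 3.4 bounds the tilted likelihood. The true likelihood of the trained model may be closer to $\ell_\star$.

Finding the best $C_0$, and an analogue of Theorem 3.1 for learned covariances, are natural next questions.

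## References

Aghapour, A. and Bayraktar, E. (2026). Why diffusion sampling can ignore ambient dimension. arXiv:2605.07969.

Améndola, C. and Rodriguez, J. I. (2026). A ridgeline correspondence criterion: the number of modes of a Gaussian mixture is finite. arXiv:2608.28558.

Benton, J., De Bortoli, V., Doucet, A., and Deligiannidis, G. (2024). Nearly $d$-linear convergence bounds for diffusion models via stochastic localization. *ICLR*.

Caprio, R., Kuntz, J., Power, S., and Johansen, A. M. (2025). Error bounds for particle gradient descent, and extensions of the log-Sobolev and Talagrand inequalities. *JMLR*, 26.

Chen, S., Chewi, S., Li, J., Li, Y., Salim, A., and Zhang, A. R. (2023). Sampling is as easy as learning the score. *ICLR*.

Chen, Y. and Eldan, R. (2022). Localization schemes. *FOCS*.

Eldan, R., Lehec, J., and Shenfeld, Y. (2020). Stability of the logarithmic Sobolev inequality via the Föllmer process. *Ann. Inst. H. Poincaré Probab. Statist.*, 56.

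Föllmer, H. (1985). An entropy approach to the time reversal of diffusion processes. In *Stochastic Differential Systems*. Springer.

Ho, J., Jain, A., and Abbeel, P. (2020). Denoising diffusion probabilistic models. *NeurIPS*.

Hoffman, M. D. and Johnson, M. J. (2016). ELBO surgery. *NIPS Workshop on Advances in Approximate Bayesian Inference*.

Jayram, T. S. (2009). Hellinger strikes back. *APPROX-RANDOM*.

Kingma, D. P., Salimans, T., Poole, B., and Ho, J. (2021). Variational diffusion models. *NeurIPS*.

Koike, Y. (2026). Wasserstein bounds for denoising diffusion probabilistic models via the Föllmer process. arXiv:2605.18069.

Kuntz, J., Lim, J. N., and Johansen, A. M. (2023). Particle algorithms for maximum likelihood training of latent variable models. *AISTATS*.

Lehec, J. (2013). Representation formula for the entropy and functional inequalities. *Ann. Inst. H. Poincaré Probab. Statist.*, 49.

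Leng, X. et al. (2025). REPA-E: Unlocking VAE for end-to-end tuning with latent diffusion transformers. *ICCV*.

Lindsay, B. G. (1983). The geometry of mixture likelihoods: a general theory. *Ann. Statist.*, 11.

Maurey, B. (1991). Some deviation inequalities. *Geom. Funct. Anal.*, 1.

Merhav, N., Guo, D., and Shamai, S. (2010). Statistical physics of signal estimation in Gaussian noise. *IEEE Trans. Inf. Theory*, 56.

Pisier, G. (1986). Probabilistic methods in the geometry of Banach spaces. In *Probability and Analysis*. Springer.

Reeves, G. and Pfister, H. D. (2025). Information-theoretic proofs for diffusion sampling. arXiv:2502.02305.

Rombach, R., Blattmann, A., Lorenz, D., Esser, P., and Ommer, B. (2022). High-resolution image synthesis with latent diffusion models. *CVPR*.

Salmona, A., De Bortoli, V., Delon, J., and Desolneux, A. (2022). Can push-forward generative models fit multimodal distributions? *NeurIPS*.

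Sun, Q., Poor, H. V., and Zhang, W. (2026). A Gaussian perspective for distributional discrepancy in generative diffusion models. arXiv:2601.13602.

Vahdat, A., Kreis, K., and Kautz, J. (2021). Score-based generative modeling in latent space. *NeurIPS*.

Wainwright, M. J. (2026). Denoising growth complexity. arXiv:2607.26285.

Wang, T. Y. J., Kuntz, J., and Akyildiz, O. D. (2026). Training latent diffusion models with interacting particle algorithms. *AISTATS*. arXiv:2505.12412.

Wehenkel, A. and Louppe, G. (2021). Diffusion priors in variational autoencoders. arXiv:2106.15671.

---

# Supplementary Material

## A Derivations

### A.1 The Forward Process as a Brownian Bridge

Let $q$ have finite second moment. Draw $X_1\sim q$, and let $X_s$ be $sX_1$ plus an independent standard Brownian bridge, for $s\in[0,1]$. This is the Föllmer process of $q$. For $0\le s<t\le1$, define the *defect*
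$$\mathsf D(s,t):=\mathbb E\,\min_bD_{\rm KL}\big(\mathrm{Law}(X_t|X_s)\,\|\,\mathcal N(b,(t-s)I)\big).$$
The minimum is attained at the conditional mean. We use three standard properties.

- **(P1)** $X$ is Markov. Given its values at two times, it is a Brownian bridge between them, as is Brownian motion with any constant drift.
- **(P2)** Given $X_s$, the process $r\mapsto(X_{s+r(1-s)}-X_s)/\sqrt{1-s}$ is again a Föllmer process. The expectation of its defect on an interval is the defect of $X$ on the corresponding interval.
- **(P3)** The defects of $q^{\otimes n}$ are $n$ times those of $q$.

The defect is superadditive: $\mathsf D(s,t')\ge\mathsf D(s,t)+\mathsf D(t,t')$ for $s<t<t'$. Indeed, by (P1), the divergence defining $\mathsf D(s,t')$ equals that of $\mathrm{Law}(X_t,X_{t'}|X_s)$ from the corresponding law of a Brownian motion with constant drift. Now apply the chain rule.

Put $\bar\alpha_k=\prod_{j\le k}(1-\beta_j)$, with $\bar\alpha_0=1$ and $\bar\alpha_{K+1}=0$, and call these the *grid points*. Under the forward process, $(\sqrt{\bar\alpha_k}z_k)_{k\le K}$ has the law of $(X_{\bar\alpha_k})_{k\le K}$. In these coordinates, the $k$th reverse kernel has variance $\bar\alpha_{k-1}\beta_k=\bar\alpha_{k-1}-\bar\alpha_k$. The chain rule gives $\mathcal T(q,\theta)\ge\sum_{k=1}^{K+1}\mathsf D(\bar\alpha_k,\bar\alpha_{k-1})$. By superadditivity,
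$$\sum_{[s,t]\in\mathcal I}\mathsf D(s,t)\le\mathcal T(q,\theta)\tag{3}$$
for every countable family $\mathcal I$ of intervals whose interiors are disjoint and contain no grid point.

For $0<s<1$, the variable $Y_s=X_s/\sqrt s$ has density $e^{u_s}$ with respect to $\gamma$, where
$$e^{u_s(y)}=(1-s)^{-d/2}\,e^{-\frac{s|y|^2}{2(1-s)}}\int\exp\Big(\frac{2\sqrt s\,y\cdot x-s|x|^2}{2(1-s)}\Big)q(dx).\tag{4}$$

### A.2 The Gap for Optimal Means

Let $q=f\gamma$ with $\mathsf I(f):=\int|\nabla f|^2/f\,d\gamma<\infty$. Then $X_s$ has density $F_s=f*\mathcal N(0,(1-s)I)$ with respect to $\mathcal N(0,sI)$. Put $v_s=\nabla\log F_s(X_s)$ and $J(s)=\mathbb E|v_s|^2$ for $0<s<1$, and set $J(0)=0$.

The following facts are classical (Föllmer, 1985; Lehec, 2013). The process $v_s$ is a martingale, so $J$ is nondecreasing. Also $J\le\mathsf I(f)$, $\mathbb E[X_t-X_s|X_s]=(t-s)v_s$, and
$$D_{\rm KL}\big(\mathrm{Law}(X_s)\,\|\,\mathcal N(0,sI)\big)=\tfrac12\int_0^sJ(r)\,dr.\tag{5}$$

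Choose $\mu_{\theta,k}(z_k)=\mathbb E[z_{k-1}|z_k]$. Relative to Brownian motion observed on the grid, the forward law has density $f(X_1)$. The model has log-density $\sum[v_s\cdot(X_t-X_s)-\frac{t-s}2|v_s|^2]$, summed over grid intervals $[s,t]$ with $s>0$. Taking expectations gives the analogue of the formula of Reeves and Pfister (2025):
$$\mathcal T(q,\theta)=\tfrac12\int_0^1\big[J(s)-J(\underline s)\big]ds,\tag{6}$$
where $\underline s$ is the largest grid point not exceeding $s$.

## B Proofs of Theoretical Results

We use two classical inequalities. The *Prékopa–Leindler inequality* states that if $f,g,h\ge0$ are measurable and $h(\frac{y+y'}2)\ge\sqrt{f(y)g(y')}$ for all $y,y'$, then $\int h\ge(\int f\int g)^{1/2}$.

The *Gaussian $L^1$ Poincaré inequality* (Pisier, 1986) states that, for locally Lipschitz $\psi$ and independent $\xi,\xi'\sim\mathcal N(b,I)$,
$$\mathbb E|\psi(\xi)-\psi(\xi')|\le\sqrt{\pi/2}\;\mathbb E|\nabla\psi(\xi)|.\tag{7}$$
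In particular, $\mathrm{Var}\,\psi(\xi)\le\mathbb E|\nabla\psi(\xi)|$ if $0\le\psi\le1$.

### B.1 Proof of Theorem 3.1

We may assume $\mathcal T:=\mathcal T(q,\theta)<\infty$. Then the forward law of $z_K$ has finite divergence from $\gamma$, and hence finite second moment. So does $q$, and Appendix A.1 applies.

#### B.1.1 Two Consequences of a Small Defect

**Lemma B.1.** *For $0<s<t<1$,*
$$\frac{t-s}{s}\,\mathbb E\|\nabla^2u_s(Y_s)\|_F\le2\sqrt{\mathsf D(s,t)}+4\mathsf D(s,t).$$

*Proof.* Given $X_s$ and $X_1$, the increment $X_t-X_s$ is Gaussian with mean $\frac{t-s}{1-s}(X_1-X_s)$ and covariance $\frac{(t-s)(1-t)}{1-s}I$. Differentiating (4) gives
$$\nabla^2u_s(Y_s)=\frac{s}{(1-s)^2}\mathrm{Cov}(X_1|X_s)-\frac s{1-s}I.$$
Hence $\mathrm{Cov}(X_t|X_s)=(t-s)(I+A)$, where $A=\frac{t-s}s\nabla^2u_s(Y_s)$.

Let $D$ be the conditional divergence whose mean is $\mathsf D(s,t)$, and let $\lambda_i$ be the eigenvalues of $A$. Gaussians maximize entropy at given covariance, so
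$$D\ge\frac12\sum_i\big(\lambda_i-\log(1+\lambda_i)\big)\ge\sum_i\frac{\lambda_i^2}{4(1+|\lambda_i|)}\ge\frac{\|A\|_F^2}{4(1+\|A\|_F)}.$$
Thus $\|A\|_F\le2\sqrt D+4D$. Take expectations and use Jensen's inequality. ∎

**Lemma B.2.** *Let $\varphi:\mathbb R^d\to[0,1]$ be measurable and let $0=t_0<\dots<t_n=s<1$. Then*
$$\mathrm{Var}\,\mathbb E[\varphi(X_1)|X_s]\le129\sum_{j<n}\sqrt{\mathsf D(t_j,t_{j+1})}+\frac{16s}{1-s}.$$

*Proof.* First let $n=1$. Translate $q$ to have mean zero, and write $u=u_s$, $\rho=s/(1-s)$ and $D=\mathsf D(0,s)=D_{\rm KL}(e^u\gamma\|\gamma)$. Put $\psi(y)=\mathbb E[\varphi(X_1)|Y_s=y]$.

By (4), both $\psi e^{u+\rho|y|^2/2}$ and $(1-\psi)e^{u+\rho|y|^2/2}$ are Laplace transforms of nonnegative measures. Apply the Cauchy–Schwarz inequality to each at the midpoint $\bar y=(y+y')/2$, and add the results. Since
$$\sqrt{pp'}+\sqrt{(1-p)(1-p')}\le\sqrt{1-(p-p')^2}\le e^{-(p-p')^2/2}\qquad(p,p'\in[0,1]),$$
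we obtain
$$\tfrac12\big(\psi(y)-\psi(y')\big)^2\le\frac{u(y)+u(y')}2-u(\bar y)+\frac\rho8|y-y'|^2.\tag{8}$$

Fix $\lambda\in(0,1]$ and let $E=\{|u|>\lambda^2/8\}$. On $E$ we have $|e^{u/2}-1|\ge\lambda^2/32$, while $\int(e^{u/2}-1)^2d\gamma\le D$. Hence $\gamma(E)\le1024D/\lambda^4$.

Let $\psi_0$ be a $\gamma$-median of $\psi$, and put
$$A=\{\psi\ge\psi_0+\lambda\}\setminus E,\qquad A'=\{\psi\le\psi_0\}\setminus E.$$
If $y\in A$ and $y'\in A'$, then by (8) either $\bar y\in E$ or $|y-y'|^2/8\ge\lambda^2/(4\rho)$. The Gaussian density satisfies $\sqrt{\gamma(y)\gamma(y')}=\gamma(\bar y)e^{-|y-y'|^2/8}$. The Prékopa–Leindler inequality with $h=(\mathbf 1_E+e^{-\lambda^2/(4\rho)})\gamma$ therefore gives
$$\sqrt{\gamma(A)\gamma(A')}\le\varepsilon:=\gamma(E)+e^{-\lambda^2/(4\rho)}.$$

If $\varepsilon\le1/4$, then $\gamma(A')\ge1/4$ and $\gamma(A)\le4\varepsilon^2\le\varepsilon$, so $\gamma(\psi\ge\psi_0+\lambda)\le2\varepsilon$. If $\varepsilon>1/4$, this last bound holds by the definition of a median. The lower tail is symmetric. Integrating over $x=\lambda^2$,
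$$\int(\psi-\psi_0)^2d\gamma\le\int_0^\infty\Big[\min\Big(1,\frac{4096D}{x^2}\Big)+4e^{-x/(4\rho)}\Big]dx=128\sqrt D+16\rho.$$
By Pinsker's inequality, replacing $\gamma$ with $e^u\gamma$ adds at most $\sqrt D$. This proves the case $n=1$.

In general, $\mathbb E[\varphi(X_1)|X_{t_j}]$ is a martingale in $j$. By (P2), the case $n=1$ and Jensen's inequality, its $j$th increment has variance at most
$$129\sqrt{\mathsf D(t_j,t_{j+1})}+16\,\frac{t_{j+1}-t_j}{1-t_{j+1}}.$$
Sum over $j$. ∎

#### B.1.2 One Noise Scale

Fix $a=10^{-6}$. Given a partition $0=t_0<\dots<t_n=2a$ that contains the point $a$, put $\Lambda=\sum_j\sqrt{\mathsf D(t_j,t_{j+1})}$.

**Proposition B.3.** *If $\Lambda\le a/2$, then $\eta(\mathrm{Law}(Y_a))\le1/4$.*

*Proof.* Put $r=10^{-2}$. Sum Lemma B.1 over the intervals in $[a,2a]$, whose lengths add to $a$. This yields a partition point $s\in[a,2a)$ such that, with $Y=Y_s$ and $u=u_s$,
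$$\mathbb E\|\nabla^2u(Y)\|_F\le12\Lambda\le r^2.\tag{9}$$
Lemma B.2 gives $\mathrm{Var}\,\mathbb E[\varphi(X_1)|Y]\le129a/2+32a/(1-2a)\le r^2$ for every $\varphi$ with values in $[0,1]$.

*Step 1: an approximate Poincaré inequality.* Let $\psi:\mathbb R^d\to[0,1]$ be locally Lipschitz, and set $\varphi(X_1)=\mathbb E[\psi(Y)|X_1]$. Given $X_1$, the vector $Y$ is Gaussian with covariance $(1-s)I$. So (7) gives $\mathbb E\,\mathrm{Var}(\psi(Y)|X_1)\le\mathbb E|\nabla\psi(Y)|$. Moreover,
$$\mathrm{Var}\,\varphi(X_1)=\mathrm{Cov}\big(\mathbb E[\varphi(X_1)|Y],\psi(Y)\big)\le\tfrac12r^2+\tfrac12\mathrm{Var}\,\psi(Y).$$
Adding the two bounds yields
$$\mathrm{Var}\,\psi(Y)\le2\,\mathbb E|\nabla\psi(Y)|+r^2.\tag{10}$$

*Step 2: $\nabla u$ is nearly constant.* Let $Y'$ be an independent copy of $Y$. For $\xi\in\mathbb R^d$, apply (10) to $\frac12(1+\cos(\xi\cdot\nabla u))$ and $\frac12(1+\sin(\xi\cdot\nabla u))$, and add:
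$$\tfrac14\Big(1-\mathbb E\cos\big(\xi\cdot(\nabla u(Y)-\nabla u(Y'))\big)\Big)\le2\,\mathbb E|\nabla^2u(Y)\xi|+2r^2.$$
Averaging over $\xi\sim\mathcal N(0,r^{-2}I)$ and using (9),
$$\mathbb E\big[1-e^{-|\nabla u(Y)-\nabla u(Y')|^2/(2r^2)}\big]\le8r+8r^2\le9r.$$
Hence some value $b$ of $\nabla u(Y')$ satisfies
$$\mathbb P(|\nabla u(Y)-b|>r)\le\frac{9r}{1-e^{-1/2}}\le23r.$$

*Step 3: the density is nearly constant.* Let $f$ be the density of $Y$ with respect to $\nu=\mathcal N(b,I)$, so that $\nabla\log f=\nabla u-b$. Define the cutoff
$$\chi=\min\big\{1,(2-|\nabla u-b|/r)_+\big\}.$$
Then $\mathbb E\chi(Y)\ge1-23r$ and $\chi|\nabla u-b|\le2r$. By (9), $\mathbb E|\nabla\chi(Y)|\le r$. Therefore $\int|\nabla(\chi f)|\,d\nu\le3r$.

By (7), $\chi f$ is within $4r$ of its mean in $L^1(\nu)$. Also $\|f-\chi f\|_{L^1(\nu)}=1-\int\chi f\,d\nu\le23r$. Thus $\|f-1\|_{L^1(\nu)}\le50r$, that is, $\mathrm{TV}(\mathrm{Law}(Y_s),\nu)\le1/4$.

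By (P1), $Y_a$ is obtained from $Y_s$ by a Markov kernel that sends $\nu$ to $\mathcal N(\sqrt{a/s}\,b,I)$. Data processing and $\mathsf H^2\le\mathrm{TV}$ finish the proof. ∎

**Proposition B.4.** *For every such partition, $\eta(\mathrm{Law}(Y_a))\le4\Lambda^2/a^2$.*

*Proof.* Write $\eta=\eta(\mathrm{Law}(Y_a))$. The claim is trivial if $\Lambda>a/2$. Otherwise, let $N\ge1$ be an integer with $N\Lambda^2\le a^2/4$. By (P3), Proposition B.3 applies to $q^{\otimes N}$.

The quantity $1-\mathsf H^2$ is multiplicative over products, and identity-covariance Gaussians are products. Hence $(1-\eta)^N\ge3/4$, which gives $\eta\le1/(2N)$. If $\Lambda>0$, take $N=\lfloor a^2/(4\Lambda^2)\rfloor\ge a^2/(8\Lambda^2)$. If $\Lambda=0$, let $N\to\infty$. ∎

#### B.1.3 Joining the Scales

**Lemma B.5.** *Let $P,R$ be laws of $(\xi_0,\dots,\xi_{n-1})$ with positive densities. Let $h_i$ be the Hellinger distance between their conditional laws of $\xi_i$ given $\xi_0,\dots,\xi_{i-1}$. Then*
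$$\mathsf H^2(P,R)\le12\,\mathbb E_P\min\Big(1,\sum_ih_i^2\Big).$$

*Proof.* Work under $P$ and call the expectation on the right $\varepsilon$. Let $Z_i$ be the square root of the likelihood ratio $dR/dP$ of the first $i$ coordinates. Then $Z_i^2$ is a martingale with $Z_0=1$, and the conditional mean of $Z_{i+1}$ is $Z_i(1-h_i^2)$.

Let $\tau$ be the first $i<n$ with $Z_i>2$ or $\sum_{j\le i}h_j^2>1$, and let $\tau=n$ if there is none. Then
$$1-\mathbb EZ_\tau=\mathbb E\sum_{i<\tau}Z_ih_i^2\le2\varepsilon,\qquad \mathbb E(Z_\tau-1)^2=2-2\,\mathbb EZ_\tau\le4\varepsilon.$$
Since $z\le2(z-1)^2$ for $z\ge2$,
$$\mathbb E[Z_\tau;\tau<n]\le8\varepsilon+2P\Big(\sum_ih_i^2>1\Big)\le10\varepsilon.$$
Hence $\mathsf H^2(P,R)=1-\mathbb EZ_n\le1-\mathbb E[Z_\tau;\tau=n]\le12\varepsilon$. ∎

*Proof of Theorem 3.1.* Put $\varrho=\sqrt{1-a}$, $s_i=1-\varrho^i$ and $\Delta_i=s_{i+1}-s_i=(1-\varrho)\varrho^i$. The window $[s_i,\,s_i+2a(1-s_i)]$ has midpoint $s_{i+2}$. It lies in $[s_i,s_{i+6}]$ because $(1-a)^3\le1-2a$. Cut it at its midpoint and at the grid points, into at most $K+2$ pieces.

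Given $X_{s_i}$, let $H_i$ be the smallest Hellinger distance between the law of $(X_{s_{i+1}},X_{s_{i+2}})$ and the corresponding law of a Brownian motion with constant drift started from $X_{s_i}$. Let $w_i=w_i(X_{s_i})$ be a measurable choice of optimal drift. By (P1), this distance equals the one between the laws at time $s_{i+2}$ alone.

By (P2), Proposition B.4 and the Cauchy–Schwarz inequality, $\mathbb EH_i^2$ is at most $4a^{-2}(K+2)$ times the sum of the defects of the pieces. Applying (3) to each residue class of $i$ modulo 6 gives
$$\sum_{i\ge0}\mathbb EH_i^2\le24a^{-2}(K+2)\,\mathcal T.\tag{11}$$

We next compare the drifts on overlapping windows. Define
$$h_i(w)=\mathsf H\big(\mathrm{Law}(X_{s_{i+1}}-X_{s_i}|X_{s_i}),\ \mathcal N(\Delta_iw,\Delta_iI)\big).$$
Marginalization gives $h_i(w_i)\le H_i$. For two-step laws $P=P_1P_{2|1}$ and $R=R_1R_{2|1}$, we have
$$\mathbb E_{P_1}\mathsf H^2(P_{2|1},R_{2|1})=\mathsf H^2(P,P_1R_{2|1})\le\big(\mathsf H(P,R)+\mathsf H(R_1,P_1)\big)^2\le4\mathsf H^2(P,R).$$
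Hence $\mathbb E\,h_i(w_{i-1})^2\le4\,\mathbb EH_{i-1}^2$ for $i\ge1$.

Put $e_i=\sqrt{\Delta_i}\,|w_i-w_{i-1}|$. The Gaussians in $h_i(w_i)$ and $h_i(w_{i-1})$ are at squared Hellinger distance $1-e^{-e_i^2/8}\ge\min(1,e_i^2)/9$. The triangle inequality therefore gives
$$\sum_{i\ge1}\mathbb E\min(1,e_i^2)\le90\sum_{i\ge0}\mathbb EH_i^2.\tag{12}$$

Also, $\sqrt{\Delta_i}\,|w_i-w_0|\le\sum_{j=1}^i\varrho^{(i-j)/2}e_j$ and $h_i(w_0)^2\le2H_i^2+\frac14\Delta_i|w_i-w_0|^2$. By Young's convolution inequality,
$$\sum_ih_i(w_0)^2\le2\sum_iH_i^2+\frac{1}{4(1-\sqrt\varrho)^{2}}\sum_ie_i^2.$$
Together with (11) and (12), this shows that $\mathbb E\min\big(1,\sum_ih_i(w_0)^2\big)\le C'K\mathcal T$ for a universal $C'$.

The vector $w_0$ is deterministic, since $X_0=0$. Apply Lemma B.5 to the first $n$ increments of $X$ and of Brownian motion with drift $w_0$. After marginalizing,
$$\mathsf H^2\big(\mathrm{Law}(X_{s_n}),\mathcal N(s_nw_0,s_nI)\big)\le12C'K\mathcal T.$$
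Let $n\to\infty$. The Hellinger distance is jointly lower semicontinuous under weak convergence, so $\mathsf H^2(q,\mathcal N(w_0,I))\le12C'K\mathcal T$. ∎

### B.2 Proof of Proposition 3.2

For $q_\epsilon$, equation (5) gives $J(s)=\epsilon-\epsilon/(1+s\epsilon)\le\min(\epsilon,\epsilon^2)$.

For the first claim, take the uniform grid. Then (6) gives $\mathcal T\le\epsilon^2/(2(K+1))$. The optimal $b$ in $\eta(q_\epsilon)$ is $0$, and $(1-\eta(q_\epsilon))^4=1-\epsilon^2/(2+\epsilon)^2$. Hence $\eta(q_\epsilon)\ge\epsilon^2/36$ for $\epsilon\le1$.

For the second, take $\bar\alpha_1=\epsilon^{-1/2}$. Since $\epsilon-J(s)\le1/s$, equation (6) gives $\mathcal T\le\frac12(\bar\alpha_1\epsilon+1/\bar\alpha_1)=\sqrt\epsilon$. Finally, $\min_bD_{\rm KL}(q_\epsilon\|\mathcal N(b,I))=\frac12(\epsilon-\log(1+\epsilon))$. ∎

### B.3 Proof of Theorem 3.4

In this section, constants depend only on the dataset and $\sigma$, and we write $g=g_\phi$. We use two known results.

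- $\mathcal L$ has a maximizer $\pi_\star$. With $p_m=\int\kappa_m\,d\pi_\star$, the function $G=M^{-1}\sum_m\kappa_m/p_m$ satisfies $G\le1$ everywhere and $G=1$ $\pi_\star$-almost surely (Lindsay, 1983).
- A finite Gaussian mixture has finitely many global maximizers (Améndola and Rodriguez, 2026, Corollary 6.1; the equal-covariance case needed here is due to H. Wang).

Thus $S=\{G=1\}$ is finite. We write $\pi_\star=\sum_{j=1}^n\pi_j\delta_{y_j}$ with distinct $y_j\in S$ and $\pi_j>0$. By A1, $n\ge2$.

#### B.3.1 The Untilted Optimum

We have $\ell(\theta,\phi)=\mathcal L(g_\#p_\theta)\le\ell_\star$. Conversely, $z_1$ has a density under the model. So we can choose $\mu_{\theta,1}$ to send $z_1$ to $(jR,0,\dots,0)$ with probability $\pi_j$. For large $R$, some $L$-Lipschitz $g$ equals $y_j$ on the ball of radius $R/3$ around each of these points. As $R\to\infty$, the law $g_\#p_\theta$ tends to $\pi_\star$ in total variation. Hence $\sup\ell=\ell_\star$.

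#### B.3.2 The Lower Bound

Let $L\ge1$ and take any admissible $(\theta,\phi,q^{1:M})$. Put $\varepsilon=\tilde F+\ell_\star$ and $\pi=g_\#\bar q$.

Jensen's inequality gives $\mathcal V\ge-\mathcal L(\pi)\ge-\ell_\star$. The functions $r_m=M^{-1}dq^m/d\bar q$ sum to one, so the log-sum inequality gives
$$\mathcal V+\ell_\star=\mathbb E_{\bar q}\sum_mr_m\log\frac{r_m}{\kappa_m(g)/(Mp_m)}\ge-\int\log G\,d\pi\ge\int(1-G)\,d\pi.$$
By (2), it follows that
$$\mathcal T(\bar q,\theta)\le\varepsilon,\qquad \mathcal L(\pi)\ge\ell_\star-\varepsilon,\qquad\int(1-G)\,d\pi\le\varepsilon.\tag{13}$$

Choose $r\in(0,1)$ so small that two conditions hold. First, the points of $S$ are more than $4r$ apart. Second, any $\pi'$ giving mass at least $1-r$ to an open ball $B(y,r)$ with $y\in S$ has $\mathcal L(\pi')\le\ell_\star-r$. This is possible by A1, since the $\kappa_m$ are bounded and continuous.

The function $G$ is continuous and vanishes at infinity. Hence $1-G\ge c_1>0$ outside $U=\bigcup_{y\in S}B(y,r)$, and (13) gives $\pi(U^c)\le\varepsilon/c_1$.

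We may assume $K\varepsilon\le c_2$ for a sufficiently small constant $c_2$, since otherwise $\varepsilon\ge c_2/(KL)$. By (13), some $y\in S$ then satisfies $1/(2|S|)\le\pi(B(y,r))<1-r$. Split the latent space into
$$A_0=\{|g-y|<r\},\qquad W=\{r\le|g-y|\le2r\},\qquad A_1=\{|g-y|>2r\}.$$
Since $g(W)\subset U^c$, we have $\bar q(W)\le\varepsilon/c_1$. Both $\bar q(A_0)$ and $\bar q(A_1)$ are at least $c_3=\min\{1/(2|S|),r/2\}$.

By Theorem 3.1, some $\nu=\mathcal N(b,I)$ has $\mathsf H^2(\bar q,\nu)\le C_0K\varepsilon$. Every Borel set $E$ satisfies $|\sqrt{\nu(E)}-\sqrt{\bar q(E)}|\le\sqrt2\,\mathsf H(\bar q,\nu)$. For $c_2$ small enough, this gives
$$\nu(A_0),\ \nu(A_1)\ge c_3/2,\qquad \nu(W)\le2\varepsilon/c_1+4C_0K\varepsilon.$$
The function $\psi=\min\{1,(|g-y|/r-1)_+\}$ is $(L/r)$-Lipschitz. It equals $0$ on the open set $A_0$ and $1$ on the open set $A_1$. By (7),
$$\frac{c_3^2}2\le2\nu(A_0)\nu(A_1)\le\sqrt{\frac\pi2}\,\frac Lr\,\nu(W)\le CKL\varepsilon.$$
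Thus $\varepsilon\ge c/(KL)$. Taking the infimum over $(\theta,\phi,q^{1:M})$ and the schedule proves the lower bound.

#### B.3.3 The Upper Bound

It suffices to treat $d=1$. Further coordinates can be taken independent and standard normal, which changes neither $J$ nor $\mathcal V$.

*The latent law and the decoder.* Choose $\tau_1<\dots<\tau_{n-1}$ that cut $\mathbb R$ into cells of $\gamma$-mass $\pi_1,\dots,\pi_n$. Put $\omega=\max_j|y_{j+1}-y_j|/(2L)$, which is as small as we need once $L\ge L_0$.

Fix a smooth $\zeta:\mathbb R\to[0,1]$ that vanishes on $[-1,1]$ and equals $1$ outside $[-2,2]$. On the $j$th cell, define
$$f(z)=a_j\prod_i\zeta\big((z-\tau_i)/\omega\big)^2,$$
where $a_j=1+O(\omega)$ is chosen so that $\bar q=f\gamma$ gives the cell mass $\pi_j$.

Let $g=y_j$ on the $j$th cell outside the slits $[\tau_i-\omega,\tau_i+\omega]$, and interpolate linearly across the slits. Then $g$ is $L$-Lipschitz and $g_\#\bar q=\pi_\star$.

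Set $q^m=\bar q\,\kappa_m(g)/p_m$. These are probability distributions, and their average is $G(g)\bar q=\bar q$. Hence $\mathcal V=-\ell_\star$, and (2) gives $\ell_\star-\tilde\ell\le\mathcal T(\bar q,\theta)$. It remains to bound (6).

*A bound on $J$.* First, $J\le\mathsf I(f)=4\int|(\sqrt f)'|^2d\gamma\le C/\omega$.

Next, $|f-1|$ is at most $C\omega$ plus the indicator of a set of length $C\omega$. For $0<t<1$, the function $F_{1-t}-1$ is therefore bounded by $C\omega/\sqrt t$, and its norm in $L^1(\mathcal N(0,1-t))$ is at most $C\omega$. Bounding the Kullback–Leibler divergence by the $\chi^2$-divergence shows that (5) is at most $C\omega^2/\sqrt t$ at $s=1-t$.

Since $J$ is nondecreasing, applying this with $t/2$ in place of $t$ gives $\frac t4J(1-t)\le C\omega^2/\sqrt t$. Combining the two bounds,
$$J(1-t)\le\frac{C_1}{\omega}\Big(1+\frac t{\omega^2}\Big)^{-3/2}.\tag{14}$$

*The schedule.* Let $\Gamma(x)=\omega^2\big((1-x)^{-4}-1\big)$. Use as grid points those of $1-\Gamma(k/(K+1))$, $1\le k\le K$, that are positive. Add arbitrary points of $(0,1)$ until there are exactly $K$. The function $\Gamma$ is convex and satisfies $\Gamma'=4\omega^2(1+\Gamma/\omega^2)^{5/4}$. So for every $t\in(0,1]$, the first grid point strictly above $1-t$ lies within distance
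$$\frac{4\omega^2}{K+1}\Big(1+\frac t{\omega^2}\Big)^{5/4}.\tag{15}$$

For $\lambda>0$, the set $\{J>\lambda\}$ is empty or an interval ending at $1$. Call its length $t_\lambda$. If $t_\lambda>0$, then (14) gives $\lambda\le C_1/\omega$ and $1+t_\lambda/\omega^2\le(C_1/(\omega\lambda))^{2/3}$. The set $\{s:J(\underline s)\le\lambda<J(s)\}$ has length at most (15) evaluated at $t_\lambda$. Integrating over $\lambda$ in (6),
$$\mathcal T(\bar q,\theta)\le\frac{2\omega^2}{K+1}\int_0^{C_1/\omega}\Big(\frac{C_1}{\omega\lambda}\Big)^{5/6}d\lambda=\frac{12\,C_1\omega}{K+1}\le\frac C{KL}.\qquad∎$$
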